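\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hd}{h_{\mathrm{det}}}
\newcommand{\hmask}{h_{\mathrm{mask}}}

\begin{document}

\title{The Exact Boundary for Signal Proportion Estimation with Equal Signal Strengths, Few Factors and Well-Conditioned Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai and Jeng showed that adjusting for a known covariance matrix can lower the signal strength needed to estimate the proportion of signals among $m$ Gaussian variables. We determine how far it can be lowered. The signals have a common strength and arbitrary locations. The known covariance matrix consists of $m^{o(1)}$ factors with arbitrary loadings and a residual matrix whose eigenvalues are bounded away from zero and infinity. For each such matrix we give the exact boundary for consistent estimation. Below it no estimator is uniformly consistent, even if the factors are observed. Above it we construct a consistent estimator that is given neither the factors nor the sparsity and strength of the signals, and that is an asymptotic lower confidence bound for every mean vector. The boundary shows that clusters of signals can mask isolated ones. As a result, the equality of the estimable and detectable regions, known under independence, fails already for strongly negatively correlated pairs. An example shows that the formula does not extend to $m^a$ factors for any $a\in(0,1)$.

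\medskip
\noindent\textit{Keywords}: Approximate factor model, Lower confidence bound, Masking, Minimax lower bound, Phase diagram, Sparse inference
\end{abstract}

\section{Introduction}

Many large studies need to know how many of their variables carry a signal, even when the signals are too weak to be found one at a time. A standard model is
\begin{equation}\label{model}
X=(X_1,\dots,X_m)^T\sim N(\bmu,\Sigma),
\end{equation}
where $\Sigma$ is a known correlation matrix. With $I_1=\{i:\mu_i\ne0\}$, the target is the signal proportion $\pi=|I_1|/m$.

Under independence, \citet{MR} gave lower confidence bounds for $\pi$. For signals of equal strength, \citet{CJL} then showed that $\pi$ can be estimated consistently throughout the region in which the signals can be detected \citep{Ing,DJ}. \citet{Jeng} extended the lower confidence bounds to dependent variables. \citet{BJ} proposed to remove the principal factors of $\Sigma$ first, and gave sufficient conditions under which the resulting estimators are consistent. Their necessary condition concerns the unadjusted estimator only. This leaves open what the best estimator can gain from a given $\Sigma$.

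The closest sharp results under dependence concern detection. \citet{HJ} treat polynomially decaying correlations and randomly placed signals, including clusters of a prescribed shape. \citet{KG} allow arbitrary locations and find separation rates, up to constants, for equicorrelated and grouped noise. We are not aware of a published sharp boundary for estimating $\pi$ under a given covariance matrix of general form.

We find this boundary for arbitrarily located signals of equal strength, under the following assumption.
\begin{quote}
\textbf{(A)} $\Sigma=LL^T+A$, where $L$ is a known $m\times k$ matrix with $0\le k\le m^{o(1)}$, and the eigenvalues of $A$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa\ge1$.
\end{quote}
Thus $X=\bmu+LW+K$ with independent $W\sim N(0,I_k)$ and $K\sim N(0,A)$. The rows $b_i^T$ of $L$ are otherwise unrestricted. Neither $A$ nor $\Omega=A^{-1}$ needs to be sparse or to have decaying entries. Our results are as follows.
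\begin{itemize}
\item Under (A), a variational formula in $\Omega$ gives the exact boundary. The lower bound holds even when $W$ is observed. The matching estimator does not observe $W$, and the probability that it overestimates $\pi$ tends to zero uniformly over all $\bmu\in\mathbb R^m$.
\item Counting can be strictly harder than detecting. This happens for $2\times2$ blocks with correlation below $-1/2$, over an explicit range of sparsity levels.
\item For several common structures the best possible gain has a closed form. For positively equicorrelated blocks of fixed size it peaks at correlation $1/2$, and is always less than a factor of two in squared signal strength.
\item In the block example of Bai and Jeng, which has polynomially many factors, there are sparsity levels at which no estimator based on $X$ attains their condition for observed factors.
\end{itemize}

Section \ref{sec:old} recalls the known boundaries. Section \ref{sec:limit} defines the new one and states the lower bound, and Section \ref{sec:est} presents the estimator. Section \ref{sec:eval} evaluates the boundary for common structures. Section \ref{sec:concl} lists what remains open. All proofs are in Section \ref{sec:app}.

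\section{Some existing boundaries}\label{sec:old}

Write $[m]=\{1,\dots,m\}$, and let $\one_S$ be the indicator vector of $S\subseteq[m]$. For $\gamma\in(0,1)$ and $h>0$, put $s=m^{1-\gamma}$, $\mu=\sqrt{2h\log m}$ and
\[
\Theta_m(\gamma,h)=\{\mu\one_S:\ S\subseteq[m],\ s/2\le|S|\le2s\}.
\]
An estimator is consistent if $\hat\pi/\pi\to1$ in probability, uniformly over this set. Under independence, the boundary for both detection and estimation is
\[
\hd(\gamma)=\begin{cases}(\gamma-1/2)_+,&\gamma\le3/4,\\ (1-\sqrt{1-\gamma})^2,&\gamma>3/4.\end{cases}
\]

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma$. \citet{BJ} subtract the first $k$ principal factors. Let $a_i^{-2}$ be the remaining variance of $X_i$, let $a_{\min}=\min_ia_i$, and let $m^{-\tilde\eta}$, with $\tilde\eta\le1$, be the mean absolute correlation of the residuals. With observed factors, their Theorem 3.1 gives consistency when
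\begin{equation}\label{BJcond}
h>\min\{\gamma,(2\gamma-\tilde\eta)_+\}/a_{\min}^2 .
\end{equation}
Their consistency theorems for estimated factors also require $\sup_{|u|=1}m^{-1}\sum_i\ind\{|b_i^Tu|\le d\}\to0$ for some $d>0$. Averaging over $u$ in a great circle shows that this fails whenever $k\ge2$.

\section{The limit of dependence adjustment}\label{sec:limit}

\subsection{A boundary for each covariance matrix}

Write $\|v\|_\Omega^2=v^T\Omega v$. A \emph{configuration at $i$} is a pair $(P,Q)$, where $P\subseteq[m]$ is a fixed set containing $i$ and $Q$ is a random subset of $[m]$. Define
\begin{equation}\label{energy}
t(Q)=\Pb(Q=\emptyset),\qquad
\En(P,Q)=\E\|\one_Q-\one_P\|_\Omega^2+\|\E\one_Q-\one_P\|_\Omega^2 .
\end{equation}
With the first infimum taken over configurations at $i$ that have $t(Q)>0$, set
\begin{equation}\label{boundary}
\beta_i(h)=\inf\frac{1-\gamma+h\,\En(P,Q)}{t(Q)},\qquad
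h_m^*(\gamma)=\inf\Big\{h\ge0:\ \sum_{i=1}^m m^{-\beta_i(h)}\le m^{1-\gamma}\Big\}.
\end{equation}

Here $P$ is a pattern of signals that we wish to count, and $Q$ describes what it may be mistaken for. The value $Q=\emptyset$ stands for pure noise. Values other than $\emptyset$ and $P$ stand for other patterns of signals, and we call their effect \emph{masking}. Roughly, $m^{-\beta_i(h)}$ is the frequency with which signals can be concealed near $i$. Estimation fails when these frequencies add up to more than $s$.

The Cauchy--Schwarz inequality gives $v_i^2\le A_{ii}\|v\|_\Omega^2\le\|v\|_\Omega^2$. Hence, for $\epsilon\ge0$,
\begin{equation}\label{basic}
\En(P,Q)\ge t(Q),\qquad \beta_i(0)=1-\gamma,\qquad \beta_i(h+\epsilon)\ge\beta_i(h)+\epsilon .
\end{equation}
In particular $h_m^*(\gamma)<1$. The definition also makes sense at $\gamma=0$, and shows that $h_m^*$ is nondecreasing in $\gamma$.

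\begin{theorem}\label{thm:lower}
Assume (A), and fix $\gamma\in(0,1)$ and $\epsilon>0$. If $0<h=h_m\le h_m^*(\gamma)-\epsilon$, then
\[
\liminf_{m\to\infty}\ \inf_{\hat\pi}\ \sup_{\bmu\in\Theta_m(\gamma,h)}\Pb\big(|\hat\pi/\pi-1|>1/3\big)\ge\frac12 .
\]
The infimum includes randomized estimators that are given $\gamma$, $h$ and $W$.
\end{theorem}

Theorem \ref{thm:upper} below shows that this bound is sharp.

\subsection{The size of the gain and the cost of masking}

To evaluate (\ref{boundary}), define
\[
h^{(i)}=\sup\frac{\{\gamma\, t(Q)-(1-\gamma)\}_+}{\En(P,Q)},\qquad
\omega_i=\min_{P\ni i}\|\one_P\|_\Omega^2,\qquad
\omega_i^{\mathbb Z}=\min_{u\in\mathbb Z^m,\,u_i\ne0}\|u\|_\Omega^2 ,
\]
where the supremum is over the same configurations. Note that $\omega_i\ge\omega_i^{\mathbb Z}\ge1/A_{ii}$. The last two quantities are minimum distances of the kind that govern error rates in channels with intersymbol interference \citep{For}. Let
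\[
\hmask(\gamma)=\begin{cases}(\gamma-1/2)_+,&\gamma\le2/3,\\ \big(\sqrt\gamma-\sqrt{(1-\gamma)/2}\big)^2,&\gamma>2/3.\end{cases}
\]

\begin{proposition}\label{prop:bounds}
Assume (A) and fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $h^{(i)}\le x_m$ for all but $m^{o(1)}$ indices, then $h_m^*(\gamma)\le x_m+o(1)$. If $h^{(i)}\ge x_m$ for $m^{1-o(1)}$ indices, then $h_m^*(\gamma)\ge x_m-o(1)$.
\item[(b)] For every $i$,
\[
\frac{\hd(\gamma)}{\omega_i}\le h^{(i)}\le\min\Big\{\frac{\hd(\gamma)}{\omega_i^{\mathbb Z}},\ \frac{\hmask(\gamma)}{\omega_i}\Big\}.
\]
\item[(c)] The supremum of $\omega_ih^{(i)}$ over nonsingular correlation matrices $A$ with $3\times3$ diagonal blocks equals $\hmask(\gamma)$.
\end{enumerate}
\end{proposition}

So masking has no effect on $h^{(i)}$ when $\gamma\le2/3$, and $\hmask$ describes its largest possible effect beyond that point. We can now compare with (\ref{BJcond}).

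\begin{corollary}\label{cor:compare}
Suppose that $1/\kappa\le\lambda_m\le\lambda_{k+1}\le\kappa$ with $k\le m^{o(1)}$. Then (A) holds for a decomposition with $h_m^*(\gamma)\le\hd(\gamma)/a_{\min}^2+o(1)$.
\end{corollary}

The quantity $\hd(\gamma)/a_{\min}^2$ does not involve $\tilde\eta$. It is strictly below the threshold in (\ref{BJcond}) whenever that threshold is positive, and is at most half of it when $\gamma\le3/4$.

\medskip
\noindent\textbf{An illustrative example.} Masking already occurs for pairs of variables.

\begin{corollary}\label{cor:pairs}
Let $\Sigma=A$ be block diagonal, with $2\times2$ blocks whose off-diagonal entry is $-\rho$ for a fixed $\rho\in(0,1)$. Then
\begin{equation}\label{pairs}
h_m^*(\gamma)\to(1-\rho^2)\max_{t>0,\ u\ge0,\ t+u\le1}\frac{\{\gamma t-(1-\gamma)\}_+}{t+t^2+u+u^2-2\rho tu}.
\end{equation}
If $h>(1-\rho^2)\hd(\gamma)$, then $\bmu=0$ can be tested against $\Theta_m(\gamma,h)$ with both maximal error probabilities tending to zero. The limit in (\ref{pairs}) is strictly larger than $(1-\rho^2)\hd(\gamma)$ whenever
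\[
\rho>\frac12\qquad\text{and}\qquad\frac{1+\rho}{1+2\rho}<\gamma<1-\frac1{(1+2\rho)^2}.
\]
\end{corollary}

Between the two curves, every arrangement of the signals is detectable, but $\pi$ cannot be estimated consistently even with $\mu$ known. The reason is that blocks with one signal are counted through a few unusually large observations, and blocks with two signals produce many more observations in the same region.

\section{Attaining the boundary with unobserved factors}\label{sec:est}

\subsection{A lower confidence bound}

\begin{theorem}\label{thm:upper}
Assume (A) and fix $\epsilon\in(0,1)$. There is a randomized estimator $\hat\pi$, computed from $X$, $L$, $A$, $\kappa$ and $\epsilon$, with the following properties.
\begin{enumerate}
\item[(a)] $\sup_{\bmu\in\mathbb R^m}\Pb(\hat\pi>\pi)\to0$.
\item[(b)] For every $\epsilon'>0$, we have $\Pb\{(1-\epsilon')\pi\le\hat\pi\le\pi\}\to1$ uniformly over $0<\gamma\le1-\epsilon$, $h_m^*(\gamma)+\epsilon\le h\le1/\epsilon$ and $\bmu\in\Theta_m(\gamma,h)$.
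\end{enumerate}
\end{theorem}

Part (a) allows signals of any sizes and signs. Together, Theorems \ref{thm:lower} and \ref{thm:upper} show that $h_m^*$ is the exact boundary under (A). It is the same whether or not the factors are observed, and whether or not we insist on a lower confidence bound. The main step is the case without factors.

\begin{lemma}\label{lem:core}
Assume (A), fix $\epsilon\in(0,1)$ and put $c=\epsilon^2/32$. For $0\le\gamma\le1-\epsilon$, $h_m^*(\gamma)+\epsilon\le h\le2/\epsilon$ and $\I\subseteq[m]$, there is a randomized statistic $\hat s=\hat s_{\gamma,h,\I}(Y)$ of $Y\sim N(\theta,A)$ such that the following hold, uniformly in all these arguments.
\begin{enumerate}
\item[(a)] For large $m$ and every $\theta\in\mathbb R^m$,
\[
\Pb\big(\hat s>1+\#\{i\in\I:|\theta_i|>3m^{-c/2}\}\big)\le\exp(-m^{c/3}).
\]
\item[(b)] If $\theta=\mu\one_S$ with $|S|\le2s$, then $\hat s\ge|S\cap\I|-o_p(s)$.
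\end{enumerate}
\end{lemma}

The statistic considers every pattern $P$ in a bounded window around $i$. It counts observations near a point chosen from the least favourable $Q$, and cancels the contributions of all other patterns in expectation.

Several ingredients are borrowed. Least favourable local patterns appear in graphlet screening \citep{JZZ}. \citet{Jin} estimates $\pi$ through unbiased estimates of trigonometric functions of the means. We also use Gaussian data fission \citep{LDWR}, a logarithmic transform in the manner of \citet{Cat}, and a row-deletion argument like that of \citet{DV}.

\subsection{Algorithm}\label{sec:alg}

Let $s=m^{1-\gamma}$ run through those of $m,m/2,m/4,\dots$ that are at least $m^\epsilon$. Fix a $1/m$-net $\mathcal W$ of the ball of radius $m$ in $\mathbb R^k$, with $|\mathcal W|\le(3m^2)^k$. For each $s$, do the following.
\begin{enumerate}
\item Start with $\I=[m]$ and $J=I_k+\sum_{j\in\I}b_jb_j^T$. While some $i\in\I$ has $b_i^TJ^{-1}b_i>1/(sm^c)$, delete one such index from $\I$ and update $J$. Then set $\widehat W=J^{-1}\sum_{j\in\I}b_jX_j$.
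\item Set $\hat n=\#\{i\notin\I:X_i>\sqrt{\epsilon\log m}\}-sm^{-c}$.
\item Call $w\in\mathcal W$ admissible if $\max_{i\in\I}|b_i^T(w-\widehat W)|\le2m^{-c/2}$. For each admissible $w$ and each multiple $h$ of $1/m$ in $[h_m^*(\gamma)+\epsilon,2/\epsilon]$, record
\[
\min\{2s,\ \hat s_{\gamma,h,\I}(X-Lw)+\hat n-1\}.
\]
\end{enumerate}
Let $m\hat\pi$ be the largest recorded value. Set $\hat\pi=0$ instead if no recorded value is positive or if $\max_i|X_i|>\log m$. The procedure is meant to establish the boundary. Its constants are large, and the search is exponential in $k$.

\subsection{Polynomially many factors}

The example in Corollary 3.1 of \citet{BJ} has $k=m^{1-d}$ blocks of size $m^d$, with correlation $\rho$ inside each block. With observed factors, their condition is $h>(1-\rho)(2\gamma-1)_+$. Taking $A=(1-\rho)I_m$ in (\ref{boundary}) gives $(1-\rho)\hd(\gamma)+o(1)$.

\begin{proposition}\label{prop:many}
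In this example, fix $\rho,d\in(0,1)$ and $0<\gamma<1-d$. No estimator based on $X$ alone is consistent over $\Theta_m(\gamma,h)$ if
\[
0<h<\rho(1-d)\,\hd\big(\gamma/(1-d)\big).
\]
\end{proposition}

For $(1-d)/2<\gamma<\min(1/2,1-d)$ the right side is positive, while both thresholds above vanish. Thus the assumption $k\le m^{o(1)}$ in Theorem \ref{thm:upper} cannot be relaxed to $k\le m^a$ for any $a\in(0,1)$. The proof lets the signals fill whole blocks, an arrangement that also matters in \citet{KG}.

\section{Analytical evaluation for common structures}\label{sec:eval}

\begin{corollary}\label{cor:examples}
Assume (A). If $\Omega$ has nonpositive off-diagonal entries and nonnegative row sums, then $h^{(i)}=\hd(\gamma)/\omega_i$. In particular, for fixed $\rho\in(0,1)$, we have $h_m^*(\gamma)\to\hd(\gamma)/\omega$ in the following cases.
\begin{enumerate}
\item[(i)] Factor model with $A=(1-\rho)I_m$: $\omega=1/(1-\rho)$.
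\item[(ii)] Autocorrelation $\Sigma_{ij}=A_{ij}=\rho^{|i-j|}$: $\omega=(1+\rho^2)/(1-\rho^2)$.
\item[(iii)] $\Sigma=A$ with equicorrelated blocks of fixed size $n\ge2$:
\[
\omega=\frac1{1+(n-1)\rho}\min\Big\{\frac{1+(n-2)\rho}{1-\rho},\ n\Big\}.
\]
\end{enumerate}
\end{corollary}

For the Autocorrelation and Small Blocks models simulated by Bai and Jeng, where they report $a_{\min}=1.00$, the optimal gains are $\omega=13/12$ and $\omega=8/5$. In case (iii), $\omega$ increases to $2n/(n+1)$ at $\rho=1/2$ and then decreases to $1$. Past that point, signals that fill a block are harder to count than isolated ones, and stronger dependence does harm.

\section{Conclusion}\label{sec:concl}

For equal signal strengths and covariance matrices satisfying (A), formula (\ref{boundary}) gives the exact benefit of known dependence in estimating $\pi$. The factors can be handled at no cost to the boundary. The residual dependence acts through short indicator vectors and through masking.

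We have not found the boundary for nearly singular matrices, which include the two sample correlation matrices used by Bai and Jeng. For polynomially many factors we give only a lower bound. For unequal strengths we prove coverage but not consistency. A practical estimator that attains the boundary would also be of interest.

\section{Appendix: Proofs}\label{sec:app}

We write $\ell=\log m$ and use $|\cdot|$ for the Euclidean norm of a vector. The letter $C$ and the word ``bounded'' refer to constants that depend only on $\kappa$, $\epsilon$ and constants chosen earlier. Inequalities are asserted for large $m$.

\subsection{Preliminary lemmas}

We use two published results.

\begin{lemma}[\citealp{CDP}, Theorem 1(i)]\label{lem:CDP}
Let $G_1,\dots,G_m$ be jointly Gaussian vectors whose joint covariance matrix is at most $p\cdot\mathrm{diag}\{\mathrm{Cov}(G_1),\dots,\mathrm{Cov}(G_m)\}$ in the positive semidefinite order. Then $\E\prod_ig_i(G_i)\le\prod_i\{\E g_i(G_i)^p\}^{1/p}$ for nonnegative measurable $g_i$.
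\end{lemma}

Nonzero means can be absorbed into the $g_i$. Taking $g_i=\exp\{\lambda(f_i-\E f_i)\}$ and letting $\lambda\to0$ shows that, for bounded functions $f_i$,
\begin{equation}\label{var}
\mathrm{Var}\sum_if_i(G_i)\le p\sum_i\mathrm{Var}f_i(G_i).
\end{equation}

\begin{lemma}[\citealp{MSS}, Theorem 6.1]\label{lem:pave}
For every $\delta>0$ there is an integer $r$ with the following property. The indices of any Hermitian matrix $T$ with zero diagonal can be split into $r$ classes, on each of which the principal submatrix has operator norm at most $\delta\|T\|$.
\end{lemma}

Applying this to $T+T^T$ and $\sqrt{-1}(T-T^T)$, and intersecting the classes, extends it to all real matrices with zero diagonal, with a larger $r$.

Let $\En_H$ denote the quantity $\En$ in (\ref{energy}) with $H$ in place of $\Omega$. If $\tilde Q$ is an independent copy of $Q$, then
\begin{equation}\label{two}
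\En_H(P,Q)=\tfrac12\E\|u\|_H^2,\qquad u=\one_Q+\one_{\tilde Q}-2\cdot\one_P .
\end{equation}

For $\delta\in(0,1)$, define windows by $N_i^0=\{i\}$,
\[
N_i^{l+1}=N_i^l\cup\Big\{j:\sum_{j'\in N_i^l}|\Omega_{jj'}|>\delta\Big\},\qquad N_i=N_i^{\lceil\delta^{-2}\rceil}.
\]
Each row of $\Omega$ has at most $\kappa^2/x^2$ entries larger than $x$ in absolute value. By induction, $|N_i|\le n$ for some $n=n(\kappa,\delta)$. Also, $N_i$ lies within distance $\lceil\delta^{-2}\rceil$ of $i$ in the bounded-degree graph $\{|\Omega_{jj'}|>\delta/n\}$. So each index belongs to boundedly many windows.

\begin{lemma}\label{lem:local}
Let $N_i\subseteq M\subseteq[m]$. Let $H$ be a symmetric matrix indexed by $M$, with eigenvalues in $[1/\kappa_1,\kappa_1]$, such that $H_{jj'}=\Omega_{jj'}$ for $j\in N_i$ and $j'\in M$. For every configuration $(P,Q)$ at $i$ inside $M$, there is a configuration $(P',Q')$ at $i$ inside $N_i$ with
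\[
t(Q')\ge t(Q),\qquad \En(P',Q')\le(1+6\kappa_1^2\delta)\,\En_H(P,Q).
\]
\end{lemma}

\begin{proof}
Split $u$ in (\ref{two}) as $u^0+u^1+u^2$, supported on $N_i^l$, on $N_i^{l+1}\setminus N_i^l$, and on the rest of $M$. The middle sets are disjoint for different $l$. We can therefore choose $l<\lceil\delta^{-2}\rceil$ with $\E|u^1|^2\le\delta^2\E|u|^2$, and then $\E|(u^0)^THu^1|\le\kappa_1\delta\,\E|u|^2$. The entries of $u$ are integers in $[-2,2]$, so the definition of $N_i^{l+1}$ gives $|(u^0)^THu^2|\le2\delta\sum_j|u_j|\le2\delta|u|^2$. Therefore
\[
\E\|u^0\|_\Omega^2=\E\|u^0\|_H^2\le\E\|u\|_H^2+(2\kappa_1+4)\delta\,\E|u|^2\le(1+6\kappa_1^2\delta)\,\E\|u\|_H^2 .
\]
Take $P'=P\cap N_i^l$ and $Q'=Q\cap N_i^l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\textit{Step 1: local configurations.} Put $\beta_i=\beta_i(h+\epsilon/3)$. Since $h+2\epsilon/3<h_m^*(\gamma)$, (\ref{basic}) gives $\sum_im^{-\beta_i}\ge sm^{\epsilon/3}$. Discard the indices with $\beta_i>1$, which contribute at most $1$. For the others, the infimum in (\ref{boundary}) is attained by compactness. Apply Lemma \ref{lem:local} with $H=\Omega$ and a small enough constant $\delta\le\epsilon/8$. Since $h<1$, we obtain configurations $(P_i,Q_i)$ inside $N_i$ whose values $t_i$ and $\En_i$ satisfy
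\begin{equation}\label{hide}
\beta_it_i\ge1-\gamma+(h+\epsilon/4)\En_i,\qquad \En_i\ge t_i\ge1-\gamma .
\end{equation}

\textit{Step 2: decoupling the windows.} Each window meets boundedly many others. So we can split the indices into boundedly many classes, within each of which the $N_i$ are disjoint and both $|N_i|$ and $|P_i|$ are constant. For a class, let $n_0$ be the window size and $U$ the union of its windows. Let $\Omega^\circ$ be the block diagonal matrix with blocks $\Omega_{N_iN_i}$.

Number the elements of each window. Then $\Omega_{UU}-\Omega^\circ$ is an $n_0\times n_0$ array of the matrices $(\Omega_{N_i(a),N_j(b)}\ind\{i\ne j\})_{i,j}$, each with zero diagonal and norm at most $2\kappa$. By Lemma \ref{lem:pave}, after a further bounded subdivision each of these has norm at most $\delta/(\kappa n_0)$ on each class. On each new class, $\|\Omega_{UU}-\Omega^\circ\|\le\delta/\kappa$, and hence
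\begin{equation}\label{paved}
\Omega_{UU}\preceq(1+\delta)\Omega^\circ .
\end{equation}
Some class has $\sum_im^{-\beta_i}\ge s$. Keep only that class, and choose $0<q_i\le m^{-\beta_i}$ with $\sum_iq_i=s$. Note that $\max_iq_i\le m^{-(1-\gamma)}\to0$.

\textit{Step 3: two priors.} Under both priors, $S\subseteq U$ and the sets $S\cap N_i$ are independent. Under the first, $S\cap N_i$ equals each nonempty subset of $N_i$ with probability $c_0q_i$, and is empty otherwise. The second moves a further mass $c_0'q_i$ from $\emptyset$ to $P_i$. Choose the constants by $c_0n_02^{n_0-1}=0.6$ and $c_0'|P_i|=1.2$. As $\mathrm{Var}|S|\le Cs$, the ratio $|S|/s$ tends in probability to $0.6$ and $1.8$, respectively. Both priors therefore concentrate on $\Theta_m(\gamma,h)$. Outside an event of vanishing probability, the test $\ind\{m\hat\pi>s\}$ identifies the prior whenever $|\hat\pi/\pi-1|\le1/3$. It suffices to show that the total variation distance between the two laws of $(X,W)$ tends to zero.

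\textit{Step 4: the distance.} For means supported on $U$, the statistic $(\Omega_{UU})^{-1}\{\Omega(X-LW)\}_U$ is sufficient, and has law $N(\bmu_U,(\Omega_{UU})^{-1})$. By (\ref{paved}), it can be generated by adding independent noise to a vector with law $N(\bmu_U,\{(1+\delta)\Omega^\circ\}^{-1})$. As in \citet{HJ}, it is enough to consider this less noisy vector. Its blocks are independent under both priors.

Fix a block $i$. Let $\phi_B$ be its density when $S\cap N_i=B$, and let $\psi$ be its density under the first prior. A sum of positive terms is at least any weighted geometric mean of those terms, so
\[
\psi\ge\tfrac12\phi_\emptyset+c_0q_i\sum_{B\ne\emptyset}\phi_B\ge C^{-1}q_i^{1-t_i}\prod_B\phi_B^{\Pb(Q_i=B)} .
\]
Write $v=\one_{Q_i}-\one_{P_i}$. Under $\phi_{P_i}$, the logarithm of $\phi_{P_i}/\prod_B\phi_B^{\Pb(Q_i=B)}$ is normal, with mean $(1+\delta)\mu^2\E\|v\|_\Omega^2/2$ and variance $(1+\delta)\mu^2\|\E v\|_\Omega^2$. Hence
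\[
\int\phi_{P_i}^2/\psi\le Cq_i^{t_i-1}m^{(1+\delta)h\En_i}.
\]
Also $\int\phi_\emptyset^2/\psi\le2$. By (\ref{hide}), the chi-squared divergence in block $i$ is
\[
\chi_i^2=(c_0'q_i)^2\int\frac{(\phi_{P_i}-\phi_\emptyset)^2}{\psi}\le Cq_i\,m^{-\beta_it_i+(1+\delta)h\En_i}\le\frac{Cq_i}{s}\,m^{-\epsilon(1-\gamma)/8}.
\]
Thus $\sum_i\chi_i^2\to0$, and the divergence $\prod_i(1+\chi_i^2)-1$ of the product laws tends to zero. \qed

\subsection{Proof of Lemma \ref{lem:core}}

Put $\kappa_1=\kappa(1+\kappa^4)$. Choose constants $\tau,\delta\in(0,1)$ so small that
\begin{equation}\label{hbar}
\bar h:=\frac h{1+3\tau}\ge(h-\epsilon/4)(1+6\kappa_1^2\delta)\qquad\text{for all }h\in[\epsilon,2/\epsilon].
\end{equation}
This fixes the windows $N_i$ and the bound $n$ on their sizes. Put $c_1=\epsilon\tau/8$ and $\delta_1=\min(c/7,c_1/8)$. For a constant $\delta_2>0$, to be chosen in Step 2, let
\[
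M_i=N_i\cup\{j:\max_{j'\in N_i}|\Omega_{jj'}|>\delta_2\}.
\]
These sets also have bounded size, and each index lies in boundedly many of them.

\medskip
\textit{Step 1: local statistics.} Let $R_i$ be the matrix with rows indexed by $M_i$ and columns by $[m]$, whose $(N_i,M_i^c)$ block is $(\Omega_{N_iN_i})^{-1}\Omega_{N_iM_i^c}$ and whose other entries vanish. Its norm is at most $\kappa^2$, and its entries are at most $\kappa\sqrt n\,\delta_2$ in absolute value.

Let $\Gamma_i$ be the covariance matrix of $K^{(i)}=K_{M_i}+R_iK$, and let $H_i=\Gamma_i^{-1}$. The eigenvalues of $\Gamma_i$ lie in $[1/\kappa,\kappa_1]$. With $N=N_i$ and $O=M_i\setminus N_i$, we have
\[
K^{(i)}_N+(\Omega_{NN})^{-1}\Omega_{NO}K^{(i)}_O=(\Omega_{NN})^{-1}(\Omega K)_N .
\]
The right side has covariance $(\Omega_{NN})^{-1}$ and is independent of $K^{(i)}_O=K_O$. This identifies the conditional law of $K^{(i)}_N$ given $K^{(i)}_O$, and shows that $H_i$ agrees with $\Omega$ in the rows indexed by $N_i$. So Lemma \ref{lem:local} applies to $H_i$.

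Draw $Z\sim N(0,A)$ and $\zeta_i\sim N(0,\Gamma_i)$, independently of each other and of $Y$. The vectors $Y'=Y+\sqrt\tau Z$ and $Y''=Y-Z/\sqrt\tau$ are independent. Define
\[
\xi_j=\frac{\ind\{Y_j''>\mu/2\}-\alpha_j}{1-2\alpha_j},\qquad
T_i=Y'_{M_i}+R_i(Y'-\mu\xi)+\sqrt\tau\zeta_i,\qquad G_i=(Y'_{M_i},T_i),
\]
where $\alpha_j=\Pb(Y_j''-\theta_j>\mu/2)\le m^{-c_1}$. Let $\E'$ denote expectation given $Y''$. Given $Y''$, the $G_i$ are jointly Gaussian, and
\[
T_i\sim N(\vartheta_i,(1+2\tau)\Gamma_i),\qquad\vartheta_i=\theta_{M_i}+R_i(\theta-\mu\xi).
\]

The conditional covariance $\Lambda_i$ of $G_i$ is known. It is bounded below, since its quadratic form at $(a',a'')$ is at least $(|a'+a''|^2+\tau|a''|^2)/\kappa$. The joint covariance of all the $G_i$ has bounded norm, because $|R_ix|\le\kappa|(\Omega x)_{N_i}|+\kappa^2|x_{M_i}|$ and the windows have bounded overlap. Therefore Lemma \ref{lem:CDP} applies to the $G_i$, given $Y''$, with a constant $p$.

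\medskip
\textit{Step 2: signals outside the window.} For vectors indexed by $M_i$, write $\langle x,y\rangle=\bar h\,x^TH_iy$ and $\|x\|^2=\langle x,x\rangle$. Suppose that $\theta=\mu\one_S$. Then $\vartheta_i=\mu(\one_{S\cap M_i}+r_i)$, where $r_i=R_i(\one_S-\xi)$. We claim that, for small enough $\delta_2$,
\begin{equation}\label{leak}
\E\|r_i\|\le Cm^{-c_1/2},\qquad \Pb\big(\max_i\|r_i\|>\delta_1\big)\to0 .
\end{equation}

The variables $\ind\{j\in S\}-\xi_j$ are centred, are at most $2$ in absolute value, and have variance at most $2m^{-c_1}$. Lemma \ref{lem:CDP} applies to the $Y_j''$ with exponent $\kappa^2$. Using $e^x\le1+x+x^2e^{|x|}/2$, we find that each coordinate $r$ of $r_i$ satisfies
\[
\log\E e^{\lambda r}\le\kappa^6\lambda^2m^{-c_1}\exp\big(2\kappa^3\sqrt n\,\delta_2|\lambda|\big),\qquad\lambda\in\mathbb R .
\]
Letting $\lambda\to0$ bounds the variance of $r$ and gives the first claim.

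For the second, $r_i$ is supported on $N_i$. So $\|r_i\|\le\delta_1$ if all its coordinates are at most $x_0=\delta_1\{\epsilon/(2\kappa n)\}^{1/2}$ in absolute value. Take $\lambda=\pm3\ell/x_0$, and choose $\delta_2$ so that $6\kappa^3\sqrt n\,\delta_2/x_0\le c_1/2$. Then $\Pb(|r|>x_0)\le4m^{-3}$, and a union bound proves (\ref{leak}).

\medskip
\textit{Step 3: where to count.} Put $\beta_i=\min\{1,\beta_i(h-\epsilon/2)\}$. Since $h-\epsilon/2>h_m^*(\gamma)$,
\begin{equation}\label{budget}
\sum_im^{-\beta_i}\le s+1 .
\end{equation}
Fix $P$ with $i\in P\subseteq M_i$, and let
\[
V=\max_Q\{\beta_it(Q)-\bar h\,\En_{H_i}(P,Q)\},
\]
where the maximum is over random subsets of $M_i$. Taking $Q=P$ shows that $V\ge0$. By Lemma \ref{lem:local} and (\ref{hbar}), there is a configuration at $i$, with values $t'$ and $\En'$, such that $V\le\beta_it'-(h-\epsilon/4)\En'$. If $t'<\epsilon/2$, this is at most $\epsilon/2\le1-\gamma-\epsilon/2$. Otherwise (\ref{boundary}) and (\ref{basic}) bound it by $1-\gamma-\epsilon\En'/4\le1-\gamma-\epsilon^2/8$. In both cases
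\begin{equation}\label{V}
m^V\le sm^{-4c}.
\end{equation}

Let $Q^*$ be a maximizer. Put $y=\one_P-\E\one_{Q^*}$ and $v_B=\one_B-\one_P$. The derivative of the objective, as the law of $Q^*$ moves towards the point mass at $B$, is
\[
\beta_i\ind\{B=\emptyset\}-\|v_B\|^2+2\langle y,v_B\rangle-(V-\|y\|^2).
\]
It cannot be positive. Hence
\begin{equation}\label{dual}
2\|y\|^2-\|y-v_B\|^2\le V-\beta_i\ind\{B=\emptyset\}\qquad\text{for every }B\subseteq M_i .
\end{equation}
Taking $B=P$ gives $\|y\|^2\le V\le1$.

\medskip
\textit{Step 4: the score for one pattern.} Let $x=\mu(\one_P+y)$ and
\[
\varphi(G_i)=\exp\{-(T_i-x)^TH_i(T_i-x)/(2\tau)\}.
\]
With $v=\vartheta_i/\mu-\one_P$, a Gaussian integral gives
\begin{equation}\label{bump}
\E'\varphi(G_i)=\{\tau/(1+3\tau)\}^{|M_i|/2}\,m^{-\|y-v\|^2}.
\end{equation}
Extend $\varphi$ to complex arguments by the same formula. For a complex vector $a$, put
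\[
\varphi_a(G)=\exp(a^TG-a^T\Lambda_ia/2)\,\varphi(G-\Lambda_ia).
\]
Then
\begin{equation}\label{tilt}
\E'\varphi_a(G_i)=\exp(a^T\E'G_i)\,\E'\varphi(G_i).
\end{equation}
For real $a$ this is the Gaussian change of mean, and both sides are entire in $a$.

Suppose that $|a|\le C/\mu$ and that the part of $a$ acting on $Y'_{M_i}$ is purely imaginary. Since $|x|\le C\mu$,
\begin{equation}\label{envelope}
|\varphi_a(G_i)|\le Ce^{C|T_i-x|}\varphi(G_i)\le C\varphi(G_i)^{1/2}.
\end{equation}

Let $\nu=\arcsin(1)/\mu$ and $z_j=\sin^2(\nu\theta_j)$. Thus $z_j=0$ when $\theta_j=0$, and $z_j=1$ when $\theta_j=\mu$. With $D=\lceil1/c\rceil$, define
\[
\chi_P=z_i^D\prod_{j\in P}z_j\prod_{j\in M_i\setminus P}(1-z_j),\qquad
F_P(v)=m^{2\langle y,v\rangle-\|v\|^2}\big\{1+\ell-\ell e^{2\langle y,v\rangle}\big\}.
\]
The product of $\chi_P$ and the factor in braces is a linear combination of boundedly many functions $\exp(a^T\E'G_i)$. The vectors $a$ are of the kind just considered, and the coefficients are known and at most $C\ell$ in modulus. Take the same combination of the $\varphi_a$, multiply it by $m^{\|y\|^2}\{(1+3\tau)/\tau\}^{|M_i|/2}$, and keep the real part. By (\ref{bump})--(\ref{envelope}), the resulting statistic $f_{i,P}=f_{i,P}(G_i)$ satisfies, for every $\theta$,
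\begin{equation}\label{score}
\E'f_{i,P}=\chi_PF_P(v),\qquad|f_{i,P}|\le C\ell m^V,\qquad\E'f_{i,P}^2\le C\ell^2m^{2\|y\|^2-\|y-v\|^2}.
\end{equation}

With $u=2\ell\langle y,v\rangle$, the factor in braces is at most $1-u$. When that factor is positive, $F_P(v)\le e^u(1-u)\le1$. Hence $F_P\le1$ everywhere. Also $F_P(0)=1$, and the mean value theorem gives
\begin{equation}\label{lip}
|F_P(v)-1|\le C\ell^2m^{2\delta_1}\|v\|\qquad\text{when }\|v\|\le\delta_1 .
\end{equation}

\medskip
\textit{Step 5: coverage.} Let $f_i=\sum_Pf_{i,P}$, summed over $P$ with $i\in P\subseteq M_i$, and let $\Delta=sm^{-c}$. By (\ref{V}) and (\ref{score}), we have $|f_i|\le\Delta/2$ and $\E'f_i\le\sum_P\chi_P\le z_i^D$. Define
\[
\hat s=\Delta\Big\{\sum_{i\in\I}\log(1+f_i/\Delta)-m^{c/2}\Big\}.
\]
Lemma \ref{lem:CDP} gives
\[
\E'\prod_{i\in\I}(1+f_i/\Delta)^{1/p}\le\exp\Big\{\sum_{i\in\I}z_i^D/(p\Delta)\Big\}.
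\]
By Markov's inequality, $\Pb(\hat s>\sum_{i\in\I}z_i^D)\le\exp(-m^{c/2}/p)$. If $|\theta_i|\le3m^{-c/2}$, then $z_i\le m^{-c}$ and $z_i^D\le1/m$. This proves (a).

\medskip
\textit{Step 6: consistency.} Let $\theta=\mu\one_S$, and work on the event $\max_i\|r_i\|\le\delta_1$. Put $B=S\cap M_i$. Then $\chi_P=\ind\{B=P\}$ and $v=v_B+r_i$. So $\E'f_i=0$ for $i\notin S$, and $\E'f_i=F_B(r_i)$ for $i\in S$. By (\ref{leak}), (\ref{lip}) and $\delta_1\le c_1/8$,
\begin{equation}\label{mean}
\sum_{i\in\I}\E'f_i=|S\cap\I|+o_p(s).
\end{equation}

For the second moment, compare the exponent in (\ref{score}) with (\ref{dual}). If $\|y-v_B\|\le3$, replacing $v_B$ by $v_B+r_i$ raises the exponent by at most $6\delta_1<c$. Otherwise $\|y-v\|\ge2$, and the exponent is at most $-2\le V-\beta_i$. Hence
\[
\E'f_i^2\le sm^{-3c}m^{-\beta_i\ind\{B=\emptyset\}}.
\]
At most $Cs$ of the sets $M_i$ meet $S$, so (\ref{budget}) yields $\sum_i\E'f_i^2\le Cs^2m^{-3c}$. Together with (\ref{var}) and (\ref{mean}), this gives
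\[
\sum_{i\in\I}f_i=|S\cap\I|+o_p(s),\qquad\sum_if_i^2/\Delta=o_p(s).
\]
Finally, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\Delta m^{c/2}=o(s)$. This proves (b). \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Fix a grid value $s$. Each deletion in the first step of the algorithm multiplies $\det J$ by $1-b_i^TJ^{-1}b_i<1-1/(sm^c)$. As $1\le\det J\le(1+m)^k$, we get
\[
|\I^c|\le sm^ck\log(1+m)\le sm^{2c}.
\]
The expected number of noise variables counted in $\hat n$ is then at most $sm^{2c-\epsilon/2}$. There are $O(\ell)$ grid values and $3c<\epsilon/4$. By Markov's inequality, with probability tending to one,
\begin{equation}\label{outside}
\hat n\le|I_1\setminus\I|\qquad\text{for every grid value }s.
\end{equation}

For $i\in\I$,
\[
b_i^T(\widehat W-W)=\sum_{j\in\I}b_i^TJ^{-1}b_j(\mu_j+K_j)-b_i^TJ^{-1}W .
\]
This variable is normal. Its mean is at most $\sum_j|\mu_j|/(sm^c)$ in absolute value, and its variance is at most $\kappa b_i^TJ^{-1}b_i\le\kappa m^{-\epsilon}$. Suppose that $\max_j|\mu_j|\le2\ell$. Then, with probability tending to one,
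\begin{equation}\label{What}
\max_{i\in\I}|b_i^T(\widehat W-W)|\le m^{-c/2}\qquad\text{for every grid value with }2s\ge|I_1| .
\end{equation}

\textit{Part (a).} If $\max_j|\mu_j|>2\ell$, then $\hat\pi=0$ with probability tending to one. Assume the contrary. Grid values with $2s<|I_1|$ cannot cause overestimation, so consider the others.

Given $W$, the vector $X-Lw$ has law $N(\bmu+L(W-w),A)$. There are $\exp(m^{o(1)})$ triples $(s,h,w)$. Hence, with probability tending to one, the bound on $\hat s$ in Lemma \ref{lem:core}(a) holds for all of them, admissible or not. If $w$ is admissible and (\ref{What}) holds, every noise coordinate in $\I$ has conditional mean at most $3m^{-c/2}$ in absolute value. Thus $\hat s\le1+|I_1\cap\I|$. Adding (\ref{outside}) shows that every recorded value is at most $|I_1|$.

\textit{Part (b).} Let $\bmu=\mu\one_S\in\Theta_m(\gamma,h)$. Choose grid values $s'=m^{1-\gamma'}\in[m^{1-\gamma},2m^{1-\gamma})$ and $h'\in[h,h+1/m]$. Since $\gamma'\le\gamma$, we have $h'\ge h_m^*(\gamma')+\epsilon$. Also $s'/4\le|S|\le2s'$. Let $w$ be a point of $\mathcal W$ nearest to $W$. With probability tending to one, $|w-W|\le1/m$, the point $w$ is admissible by (\ref{What}), and $\max_i|X_i|\le\ell$.

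Given $W$ with $|w-W|\le1/m$, the mean of $X-Lw$ is within Euclidean distance $C\sqrt{\ell/m}$ of $\sqrt{2h'\ell}\,\one_S$. The two corresponding Gaussian laws are within $o(1)$ in total variation. So Lemma \ref{lem:core}(b) gives $\hat s\ge|S\cap\I|-o_p(s')$. Since $\mu\ge\sqrt{2\epsilon\ell}$, each signal exceeds $\sqrt{\epsilon\ell}$ with probability tending to one, and so $\hat n\ge|S\setminus\I|-o_p(s')$. The value recorded at $(s',h',w)$ is therefore at least $\{1-o_p(1)\}|S|$. Combine this with (a). \qed

\subsection{Proof of Proposition \ref{prop:bounds}}

(a) For $x\ge0$, the definitions show that $\beta_i(x)\ge\gamma$ if and only if $x\ge h^{(i)}$. Fix $\epsilon>0$. In the first case, (\ref{basic}) gives $\sum_im^{-\beta_i(x_m+\epsilon)}\le m^{-\epsilon}(s+m^{o(1)})\le s$. In the second, if $x_m\ge2\epsilon$, then $\beta_i(x_m-2\epsilon)\le\gamma-\epsilon$ for $m^{1-o(1)}$ indices, and the sum at $x_m-2\epsilon$ exceeds $s$.

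(b) Elementary calculus gives
\begin{equation}\label{calc}
\max_{0<t\le1}\frac{(\gamma t-1+\gamma)_+}{t+t^2}=\hd(\gamma),\qquad
\max_{0<t\le1}\frac{(\gamma t-1+\gamma)_+}{2t/(2-t)}=\hmask(\gamma).
\end{equation}
Maximizers are $t=\min\{1,\sqrt{1-\gamma}/(1-\sqrt{1-\gamma})\}$ and $t=\min\{1,\sqrt{2(1-\gamma)/\gamma}\}$, respectively.

If $Q$ takes only the values $\emptyset$ and $P$, then $\En=(t+t^2)\|\one_P\|_\Omega^2$. This gives the lower bound.

For general $Q$, use (\ref{two}). With probability $t^2$ both sets are empty and $u=-2\cdot\one_P$. With probability $2t(1-t)$ exactly one is empty, and $u$ is an integer vector with $u_i\ne0$. Thus $\En\ge(t+t^2)\omega_i^{\mathbb Z}$, which gives the first upper bound.

For the second, project $\one_Q-\one_P$ onto $\one_P$ in the $\Omega$ inner product. The coefficient is $-1$ when $Q=\emptyset$. Let $z$ be its conditional mean given $Q\ne\emptyset$, with $z$ arbitrary if $t=1$. By Jensen's inequality,
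\begin{equation}\label{proj}
\En/\|\one_P\|_\Omega^2\ge t+(1-t)z^2+\{t-(1-t)z\}^2\ge2t/(2-t).
\end{equation}
The last step is an equality at $z=t/(2-t)$.

(c) For $\gamma\le2/3$ this follows from (b). Otherwise let $t<1$ be the second maximizer in (\ref{calc}), and let $z=t/(2-t)\in(0,1)$. There are unit vectors in the plane with $u_1+u_2+(1+z)u_3=0$. Their Gram matrix $\Sigma_0$ has kernel spanned by $g=(1,1,1+z)^T$. Use the block $(1-\delta)\Sigma_0+\delta I_3$. As $\delta\to0$, its inverse times $\delta|g|^2$ tends to $gg^T$.

Take $P=\{1\}$, and let $Q$ be $\emptyset$ with probability $t$ and $\{3\}$ otherwise. Then $\En/\omega_1$ tends to the middle expression in (\ref{proj}), which equals $2t/(2-t)$. \qed

\subsection{Proofs of Corollaries \ref{cor:compare} and \ref{cor:pairs}}

For Corollary \ref{cor:compare}, obtain $A$ from $\Sigma$ by lowering $\lambda_1,\dots,\lambda_k$ to $\lambda_{k+1}$. Then (A) holds. The numbers $A_{ii}-a_i^{-2}$ are nonnegative and sum to $k\lambda_{k+1}$, so all but $m^{o(1)}$ of them are at most $1/\ell$. Proposition \ref{prop:bounds}(b) gives $h^{(i)}\le A_{ii}\hd(\gamma)$, and part (a) finishes the proof.

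For Corollary \ref{cor:pairs}, intersecting $P$ and $Q$ with the block of $i$ does not increase $\En$ or decrease $t$. So we may work in the block $\{1,2\}$ with $i=1$. There $(1-\rho^2)\Omega$ has unit diagonal and off-diagonal entry $\rho$.

If $P=\{1,2\}$, the entries of $\one_Q-\one_P$ are nonpositive. Hence $(1-\rho^2)\En\ge t+t^2$, which is no better than $u=0$ in (\ref{pairs}). If $P=\{1\}$, let $Q$ equal $\emptyset$, $\{1,2\}$ and $\{2\}$ with probabilities $t$, $u$ and $w$, and equal $P$ otherwise. Then
\[
(1-\rho^2)\En=t+u+2(1-\rho)w+(t+w)^2+(u+w)^2-2\rho(t+w)(u+w).
\]
The derivative in $w$ is $2(1-\rho)(1+t+u+2w)>0$, so $w=0$ is optimal. Proposition \ref{prop:bounds}(a) gives (\ref{pairs}).

We turn to the strict inequality. At $u=0$ the maximum in (\ref{pairs}) is $\hd(\gamma)$. If $\gamma>3/4$, the maximizer has $t<1$, and the upper restriction on $\gamma$ says that $2\rho t>1$. A small $u>0$ then lowers the denominator. If $\gamma\le3/4$, the maximizer is $t=1$. Along $t=1-u$ the ratio is
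\[
\frac{2\gamma-1-\gamma u}{2-2(1+\rho)u(1-u)},
\]
and its derivative at $u=0$ is positive when $\gamma>(1+\rho)/(1+2\rho)$.

Finally, consider detection. The odd coordinates of $\sqrt{1-\rho^2}\,\Omega X$ are independent normal variables with unit variance, and so are the even coordinates. Under the alternative all means are nonnegative. In one of the two groups, at least $s/4$ means are at least $\sqrt{2h'\ell}$, where $h'=h/(1-\rho^2)>\hd(\gamma)$.

As in \citet{DJ}, count the exceedances of $\sqrt{2q\ell}$ in each group, with $q=\min(4h',1)$. Each count has variance at most its mean, and null mean at most $m^{1-q}$. In one group the mean rises by at least $m^{x-o(1)}$, where $x=1-\gamma-(\sqrt q-\sqrt{h'})_+^2>(1-q)/2$. Fix $x'$ strictly between $(1-q)/2$ and $x$, and reject when either count exceeds its null mean by $m^{x'}$. Both errors tend to zero by Chebyshev's inequality. \qed

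\subsection{Proof of Proposition \ref{prop:many}}

Restrict $S$ to unions of blocks. Then $X$ can be generated from the $k$ independent variables $W_b+\mu\rho^{-1/2}\ind\{\text{block }b\subseteq S\}$, by rescaling, copying and adding independent noise. These variables follow model (\ref{model}) in dimension $k$ with identity covariance. They have the same signal proportion, with parameters $\gamma/(1-d)$ and $h/\{\rho(1-d)\}$. For the identity matrix, Proposition \ref{prop:bounds} gives $h_k^*\to\hd$. Apply Theorem \ref{thm:lower}. \qed

\subsection{Proof of Corollary \ref{cor:examples}}

With $d_j\ge0$ denoting the row sums of $\Omega$,
\[
u^T\Omega u=\sum_{j<j'}|\Omega_{jj'}|(u_j-u_{j'})^2+\sum_jd_ju_j^2 .
\]
Replacing an integer vector by the indicator of its support increases no term. So $\omega_i^{\mathbb Z}=\omega_i$. By Proposition \ref{prop:bounds}, it remains to compute $\omega_i$. Case (i) is immediate.

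In case (ii),
\[
(1-\rho^2)u^T\Omega u=\rho\sum_{j<m}(u_j-u_{j+1})^2+(1-\rho)^2\sum_ju_j^2+\rho(1-\rho)(u_1^2+u_m^2).
\]
Let $i$ be farther than a large constant from both ends, and let $u=\one_P$ with $i\in P$. The run of $P$ containing $i$ either has two interior endpoints or is long. In both cases the right side is at least $1+\rho^2$, and $P=\{i\}$ attains this value.

In case (iii), each block of $\Omega$ is $(1-\rho)^{-1}[I_n-\rho\one\one^T/\{1+(n-1)\rho\}]$, which has the required signs. Within a block, $\|\one_P\|_\Omega^2$ is a concave function of $|P|$. Its minimum is therefore at $|P|=1$ or $|P|=n$, and these give the two stated values. \qed

\end{document}
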